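# The Selection Threshold of Reweighted Stochastic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighted $l_2$-Regularized Dual Averaging (RDA) imitates an $l_0$ penalty by averaging the weights $1/(w^2+\epsilon)$ over all past iterates. We ask which features it keeps. For a penalty of small strength $\kappa$, batch reweighting suggests a threshold of order $\kappa^{1/2}$. We prove that the threshold of the stochastic method can be as large as $\kappa^{1/4}$, even on an infinite stream. For linear Support Vector Machines (SVMs) with continuously distributed, possibly correlated features, we determine its exponent for every non-increasing schedule $\epsilon_t$ with limit at most $\kappa$. For $\epsilon_t=t^{-a}$ the exponent is $1/2$ when $a\le1$, is $1/(1+a)$ when $1\le a\le3$, and is $1/4$ when $a\ge3$. When the ridge term keeps the hinge loss in its linear part, we obtain exact limits. Slow annealing recovers the batch threshold, including its constant. For very small $\epsilon$, the accumulated weight of a feature converges to an explosive branching process run in Brownian local time. This gives an explicit formula for the probability that the feature is kept.

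*Keywords:* dual averaging, iterative reweighting, $l_0$ penalty, feature selection, local time.

## 1. Introduction

A sparse classifier is judged by the features it selects as well as by its loss. To obtain such classifiers from a stream, Jumutc and Suykens [1] combined RDA [2] with iterative reweighting. Their scheme averages the reweighting matrices together with the subgradients, so every past iterate contributes to the current penalty. They give regret bounds, and they state that the effect of this averaging on the $l_0$ approximation is left without theoretical justification.

In this paper we ask *how large a feature must be for reweighted $l_2$-RDA to keep it*. A regret bound against the algorithm's own regularizers does not answer this question. Neither does convergence to a stationary point, since the underlying objective has local minima with many different supports.

The answer comes from the interaction between averaging and sampling noise. A small coefficient changes sign many times before the data settle it. Each passage near zero produces a large weight, and that weight stays in the sum. It shrinks the later iterates, which makes the next weight larger still. We show that this feedback permanently removes features far above the batch threshold. We determine when it happens and how slowly $\epsilon$ must decrease to prevent it.

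Section 2 reviews earlier work. Sections 3.1 and 3.2 describe the problem and the algorithm. Section 3.3 gives the threshold, and Section 3.4 gives exact selection probabilities. Section 4 works out examples and Section 5 concludes. All proofs are in the appendices.

## 2. Related work

Batch reweighted least squares with a decreasing smoothing parameter was studied in [3], [4]. The closest selection result is that of Frommlet and Nuel [5]. For an orthogonal design and negligible $\epsilon$, they show that the weights $1/(w^2+\epsilon)$ retain a coefficient when it exceeds twice the square root of the normalized penalty. Oracle properties of this batch estimator are proved in [6].

For stochastic methods, Mairal [7] proves asymptotic stationarity for majorization-minimization with averaged surrogates and applies it to non-convex sparse estimation. Recent work on non-convex dual averaging gives stationarity rates without constraints [8] and exponential lower bounds with constraints [9]. These results do not identify the selected support. The support guarantees of [10], [11] concern convex penalties. We know of no earlier determination of the selection threshold of a stochastic reweighting scheme.

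Gradient noise is known to promote sparsity in overparameterized models, where the noise vanishes on a sparse invariant set [12], [13]. Here the gradient noise does not vanish at zero, and it acts through the accumulated weights. The mechanism resembles Kesten's rule [14], which lowers the step size after sign changes of the increments.

Two probabilistic ingredients are known. Close returns of a random walk are governed by local time [15], with point process limits of the kind in [16]. Explosive continuous-state branching processes and their versions with immigration go back to [17], [18]. We prove the forms that we need and connect them to the algorithm.

## 3. Selection by Reweighted Dual Averaging

### 3.1. Problem statement

Let $(x_t,y_t)$ be independent and identically distributed examples, and put $z_t=y_tx_t\in\mathbb R^d$. The expected hinge loss and the SVM solution are

$$F(w)=\mathbb E\max\{0,1-\langle w,z\rangle\},\qquad u=\arg\min_w\Big\{F(w)+\frac\lambda2\|w\|^2\Big\},$$

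where $\lambda>0$ and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** *The vector $z$ satisfies $\|z\|\le G$ and has a density $p\le M$. Moreover, $p\ge m>0$ on a cube $[-r,r]^d$ with $r>0$.*

The features need not be independent.

### 3.2. Reweighted $l_2$-RDA algorithm

We study Algorithm 2 of [1], run indefinitely. We allow a non-increasing schedule $\epsilon_t\ge0$ with limit $\epsilon_\infty$, and we give the reweighted term a coefficient $\kappa>0$. The listing in [1] has $\kappa=1$ and constant $\epsilon$.

**Algorithm 1: Reweighted $l_2$-RDA with a smoothing schedule**

Set $w_1=0$, $s_0=0$, $A_0=0$ and $\Theta_1=I$. For $t=1,2,\dots$:

1. Compute $g_t=-z_t\mathbf 1\{\langle w_t,z_t\rangle<1\}$.
2. Update $s_t=s_{t-1}-g_t$ and $A_t=A_{t-1}+\lambda I+\kappa\Theta_t$.
3. Set $w_{t+1}=A_t^{-1}s_t$.
4. Set the diagonal entries $\Theta_{t+1}^{(i)}=1/((w_{t+1}^{(i)})^2+\epsilon_t)$.

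The value $\epsilon_t=0$ is allowed, since almost surely $s_t^{(i)}\ne0$ for $t\ge1$. In any one coordinate, with its index suppressed,

$$A_{t+1}=A_t+\lambda+\frac{\kappa A_t^2}{s_t^2+\epsilon_tA_t^2}.\tag{1}$$

We call feature $i$ *kept* if $\liminf_t(w_t^{(i)})^2>\epsilon_\infty$, and *discarded* if $\limsup_t(w_t^{(i)})^2\le\epsilon_\infty$. For constant $\epsilon>0$, this compares its contribution $w^2/(w^2+\epsilon)$ to the approximate $l_0$ norm with $1/2$. For $\epsilon_\infty=0$, a discarded feature is one whose coefficient tends to zero.

For constant $\epsilon>0$, Algorithm 1 is a stochastic gradient method with step matrix $A_t^{-1}$ for

$$\Phi(w)=F(w)+\frac\lambda2\|w\|^2+\frac\kappa2\sum_i\log\big(1+(w^{(i)})^2/\epsilon\big).$$

The following elementary facts provide the points of comparison.

**Proposition 1.**

*(a) If $\epsilon_t\to0$ and $w_t\to w$, then $\lambda\|w\|^2+\kappa\|w\|_0\le1$.*

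*(b) Every global minimizer $w^\circ$ of $\Phi$ satisfies $\|w^\circ-u\|^2\le\frac{\kappa d}{\lambda}\log\big(1+\frac{G^2}{\lambda^2\epsilon}\big)$.*

*(c) Suppose $g_t^{(i)}$ is replaced by a constant $-\mu$, with $\mu^2\ge4\kappa\lambda$ and $\kappa\le\lambda$. Then $|w_t^{(i)}|\ge|\mu|/(2\lambda)$ for all $t\ge2$ and every schedule.*

By (a), retaining $k$ features in the $l_0$ limit requires $\kappa<1/k$. In particular, the only possible limit for $\kappa=1$ is zero. We therefore study small $\kappa$. Parts (b) and (c) both point to a threshold near $\sqrt\kappa$.

### 3.3. Analysis of the selection threshold

Define the *decision time* of the schedule by

$$n_*=\min\big\{n\in\mathbb N:\ n\ge\kappa^{-1/2},\ \min(\epsilon_n,\kappa)\le\kappa^2n\big\}.\tag{2}$$

It lies between $\lceil\kappa^{-1/2}\rceil$ and $\lceil\kappa^{-1}\rceil$. Given $\delta>0$, call feature $i$ *strong* if $|u^{(i)}|\ge\kappa^{-\delta}n_*^{-1/2}$, and *weak* if $|u^{(i)}|\le\kappa^{\delta}n_*^{-1/2}$.

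**Theorem 1.** *Fix $d,\lambda,\delta$ and the constants in Assumption 1. Suppose that $\epsilon_\infty\le\kappa$ and that every feature is strong or weak. With probability tending to one as $\kappa\to0$, Algorithm 1 discards every weak feature and keeps every strong feature $j$, with*

$$\limsup_{t\to\infty}|w_t^{(j)}-u^{(j)}|\le C\kappa^\delta|u^{(j)}|.$$

*The constant $C$ and the convergence of the probability are uniform over all such distributions and schedules.*

Thus the algorithm performs hard thresholding of the SVM solution at level $n_*^{-1/2}$, up to factors $\kappa^{\pm\delta}$.

The following heuristic explains Eq. (2). A coefficient of size $|u^{(i)}|$ keeps changing sign until about time $|u^{(i)}|^{-2}$. Before then, $s^{(i)}$ spends about $x\sqrt t$ of its first $t$ steps in $[-x,x]$. The relative increment $\kappa A/(s^2+\epsilon A^2)$ in Eq. (1) has integral $\pi\kappa/\sqrt\epsilon$ over $s$. The crossings therefore change $\log A$ by about $\kappa\sqrt{t/\epsilon}$, which is of order one when $\epsilon\approx\kappa^2t$.

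Two cutoffs apply. The closest approach to zero is about $t^{-1/2}$ and contributes at most about $\kappa t^2$, so nothing happens before time $\kappa^{-1/2}$. After time $\kappa^{-1}$, any coefficient that still changes sign is below the batch threshold.

### 3.4. Analysis of the selection probability

Now assume $\lambda>G^2$. Then $\langle w_t,z_t\rangle<1$ always, so $s_t$ is a random walk and each coordinate follows its own recursion. Fix a feature and write $z^{(i)}=z^\circ+\mu$, so that $u^{(i)}=\mu/\lambda$. Here $z^\circ$ has a fixed centered law with variance $\sigma^2$, and Assumption 1 holds with constants independent of $\kappa$.

**Theorem 2.** *Let $\mu=\theta\kappa^{1/4}$ with $\theta\ne0$ fixed, and let $\epsilon_1\le\kappa^{3/2+\delta}$ for a fixed $\delta>0$. As $\kappa\to0$, the probability that the feature is kept tends to*

$$\Pi(\nu)=\nu\int_0^\infty\exp\Big\{-\frac\nu2\Big(y\sqrt{1+y^2}+\operatorname{arsinh}y\Big)\Big\}\,dy,\qquad \nu=\frac{\mu^2}{\sigma\sqrt{2\pi\lambda\kappa}}.\tag{3}$$

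*The probability that it is discarded tends to $1-\Pi(\nu)$.*

The proof identifies the limit of $\sqrt\kappa A_t$ on the time scale $\kappa^{-1/2}$. It grows linearly between the zeros of a Brownian motion with drift. On those zeros it evolves as a branching process of index $1/2$. Discarding the feature corresponds to explosion of this process.

Slow annealing removes the randomness and restores the constant of [5].

**Theorem 3.** *Let $\mu=\theta\sqrt\kappa$ and $\epsilon_t=t^{-a}$, with $\theta$ and $0<a<1$ fixed. If $\theta^2<4\lambda$, the feature is almost surely discarded. If $\theta^2>4\lambda$, it is kept with probability tending to one as $\kappa\to0$.*

## 4. Examples

### 4.1. Schedules

Table 1 evaluates Eq. (2) up to constant factors. Among power schedules, $1/t$ is the fastest that preserves the batch exponent.

**Table 1: Decision times and thresholds**

| Schedule | Decision time | Threshold |
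|---|---|---|
| $\epsilon_t=t^{-a}$, $0<a\le1$ | $\kappa^{-1}$ | $\kappa^{1/2}$ |
| $\epsilon_t=t^{-a}$, $1\le a\le3$ | $\kappa^{-2/(1+a)}$ | $\kappa^{1/(1+a)}$ |
| $\epsilon_t=t^{-a}$, $a\ge3$ | $\kappa^{-1/2}$ | $\kappa^{1/4}$ |
| constant, $\kappa^{3/2}\le\epsilon\le\kappa$ | $\epsilon/\kappa^2$ | $\kappa/\sqrt\epsilon$ |
| constant, $0\le\epsilon\le\kappa^{3/2}$ | $\kappa^{-1/2}$ | $\kappa^{1/4}$ |

### 4.2. Sparsity

Take $\epsilon=\kappa^{3/2}$. Let one coefficient of $u$ equal $\kappa^{1/3}$, with the others of order one. By Proposition 1(b), the minimizer of $\Phi$ retains that coefficient with vanishing relative error. By Theorem 1, the algorithm discards it with probability tending to one. Strong convexity of the SVM objective then gives

$$\liminf_{t\to\infty}\Phi(w_t)-\min\Phi\ge(\lambda/2-o(1))\,\kappa^{2/3}.$$

The entire sparsity penalty at $u$ is only $O(\kappa\log(1/\kappa))$. The extra sparsity therefore costs polynomially more than it could save.

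### 4.3. Stability

In [1], stability is measured by how often each feature is selected over repeated runs. Theorem 2 computes this frequency in its regime. Expanding Eq. (3) gives

$$\Pi(\nu)\sim\sqrt{\pi\nu/2}\quad(\nu\to0),\qquad 1-\Pi(\nu)\sim\nu^{-2}=\frac{2\pi\lambda\kappa\sigma^2}{\mu^4}\quad(\nu\to\infty).$$

The limiting probability of losing a relevant feature thus decays only polynomially in its size. A minibatch of fixed size $k$ replaces $\sigma^2$ by $\sigma^2/k$, which multiplies the threshold by $k^{-1/4}$.

## 5. Conclusion

Reweighted $l_2$-RDA keeps the features whose signs become clear before the decision time $n_*$. Decreasing $\epsilon$ too quickly shortens this time from $\kappa^{-1}$ to as little as $\kappa^{-1/2}$, and further data do not restore the lost features. Keeping $\epsilon_t\ge1/t$ preserves the batch exponent.

Our results assume a fixed dimension and continuously distributed data. We have not treated growing dimension, resampling from a finite dataset, or the $l_1$ variant. Exact selection probabilities also remain open for intermediate schedules and for losses with curvature.

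## Appendix A

In the proofs of the theorems, $\kappa$ is sufficiently small and $N=\log(1/\kappa)$. Positive constants $c,C$ depend only on the parameters fixed in Theorem 1. Let $\mathcal F_t$ be generated by $z_1,\dots,z_t$. Note that $w_{t+1}$ and $A_{t+1}$ are $\mathcal F_t$-measurable. We use three consequences of Assumption 1.

* Both $\|w_t\|$ and $\|u\|$ are at most $G/\lambda$.
* After decreasing $r$ so that $r\sqrt d<\lambda/G$, we have $-g_t=z_t$ whenever $z_t\in[-r,r]^d$. Thus the conditional law of each increment of $s^{(i)}$ dominates a constant multiple of Lebesgue measure on $[-r,r]$.
* The gradient $\nabla F(w)=-\mathbb E[z\mathbf 1\{\langle w,z\rangle<1\}]$ is $C$-Lipschitz. Indeed, the indicators at $w,w'$ differ only if $|\langle w,z\rangle-1|\le G\|w-w'\|$. For $\|w-w'\|\le1/(2G)$, this forces $\|w\|\ge1/(2G)$ and confines $z$ to a slab of width at most $4G^2\|w-w'\|$.

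### Proof of Proposition 1

(a) If $w^{(i)}\ne0$, then $A_t^{(i)}/t\to\lambda+\kappa/(w^{(i)})^2$. Hence $\langle s_t/t,w\rangle\to\lambda\|w\|^2+\kappa\|w\|_0$. Now average the inequality $-\langle g_t,w\rangle\le1+G\|w_t-w\|$.

(b) Strong convexity and $\Phi(w^\circ)\le\Phi(u)$ give $\lambda\|w^\circ-u\|^2\le\kappa\sum_i\log(1+(u^{(i)})^2/\epsilon)$.

(c) We have $A_1\le2\lambda$. The claim follows by induction, since Eq. (1) gives

$$A_t\le2\lambda t\ \text{ and }\ s_t^2\ge4\kappa\lambda t^2\quad\Longrightarrow\quad A_{t+1}\le2\lambda(t+1).\tag{4}$$

□

### Proof of Theorem 1

We begin with three lemmas. The first gives deterministic conditions for discarding a feature.

**Lemma 1.** *A feature, whose index we suppress, is discarded in either of these cases:*

*(a) $\limsup|s_t|/t<\sqrt{2\kappa\lambda}$;*

*(b) for some $n$ and $H>0$, we have $|s_t|\le Ht$ for all $t\ge n$, $A_n\ge3H^2n/\kappa$, and $H^2\epsilon_n\le\kappa^2/5$.*

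*Proof.* In case (a), choose $H$ strictly between the two sides. Put $y=\liminf A_t/t$, so that $\limsup w_t^2\le H^2/y^2$. If the feature is not discarded, then $y<\infty$ and $\epsilon_\infty<H^2/y^2$. Averaging the increments in Eq. (1) gives

$$y\ge\lambda+\frac{\kappa y^2}{2H^2}.$$

In case (a), the right side is at least $y\sqrt{2\kappa\lambda}/H>y$, a contradiction.

In case (b), the inequality gives $y<2H^2/\kappa$. But if $t\ge n$ and $A_t\ge3H^2t/\kappa$, the next increment is at least

$$\frac{\kappa}{\kappa^2/(9H^2)+\kappa^2/(5H^2)}\ge\frac{3H^2}\kappa.$$

Induction gives $y\ge3H^2/\kappa$, again a contradiction. □

The next lemma removes a small drift by a change of measure.

**Lemma 2.** *There is $c_0>0$ with the following property. Let $b_t$, $n<t\le n+\ell$, be $\mathcal F_{t-1}$-measurable vectors with $\|b_t\|\le c_0$ and $\sum\|b_t\|^2\le K$. There is a law $\mathbb Q$, equivalent to $\mathbb P$, under which at these times*

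$$\mathbb E_{\mathbb Q}[-g_t\mid\mathcal F_{t-1}]=-\nabla F(w_t)+b_t,$$

*and the conditional density of $z_t$ is at least $m/2$ on $[-r,r]^d$. For every $B\in\mathcal F_{n+\ell}$, each of $\mathbb P(B\mid\mathcal F_n)$ and $\mathbb Q(B\mid\mathcal F_n)$ is at most $e^{CK}$ times the square root of the other.*

*Proof.* On the cube, add $3\langle b_t,z\rangle/(r^2(2r)^d)$ to the conditional density of $z_t$. This perturbation has integral zero and first moment $b_t$. Its absolute value is at most $m/2$ if $c_0$ is small. In either direction, the one-step likelihood ratio has conditional second moment at most $1+C\|b_t\|^2$. The product therefore has second moment at most $e^{CK}$. Apply the Cauchy–Schwarz inequality. □

Without drift, visits near zero quickly make $A_t$ large.

**Lemma 3.** *Let $\mathbb Q$ be as in Lemma 2, and fix a coordinate. Let $\chi\in[n,n+\ell]$ be a stopping time such that $(s_{t\wedge\chi})_{t\ge n}$ is a $\mathbb Q$-martingale. Put*

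$$Z=|s_n|+(\kappa A_{n+1})^{-1/2}+N^2\big(1+\sqrt{\epsilon_n}/\kappa\big).$$

*Then*

$$\mathbb Q\big(\chi=n+\ell,\ A_{n+\ell+1}<N^2/\kappa\ \big|\ \mathcal F_n\big)\le C(Z/\sqrt\ell)^{2/3}.$$

*Proof.* Work under $\mathbb Q$, conditionally on $\mathcal F_n$. For each $x>0$ we construct a function $\varphi_x$ with $|y|\le\varphi_x(y)\le|y|+C(1+x)$ and

$$\mathbb E[\varphi_x(s_t)-\varphi_x(s_{t-1})\mid\mathcal F_{t-1}]\le\frac Cx\,\mathbb Q(|s_t|\le x\mid\mathcal F_{t-1}),\qquad n<t\le\chi.\tag{5}$$

For $x\ge4G$, take $\varphi_x(y)=y^2/x+x/4$ on $[-x/2,x/2]$ and $|y|$ elsewhere. The left side of Eq. (5) vanishes if $|s_{t-1}|>x/2+G$. Otherwise it is at most $G^2/x$, and $|s_t|\le x$ surely.

For $x<4G$, take $\varphi_x(y)=|y|+Ge^{\gamma G}(1-e^{-\gamma|y|})$. If $|s_{t-1}|\ge r/2$, then with probability at least $c$ the step moves towards zero by between $r/4$ and $r/2$. For a large constant $\gamma$, this gives

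$$\mathbb E[e^{-\gamma|s_t|}\mid\mathcal F_{t-1}]\ge2e^{-\gamma|s_{t-1}|}.$$

The drift of $|s|$ is at most $G\mathbf 1\{|s_{t-1}|\le G\}$, so the left side of Eq. (5) is non-positive. If $|s_{t-1}|<r/2$, that side is at most $C$, while the probability on the right is at least $cx$. This proves Eq. (5).

Let $\alpha_k=2^kA_{n+1}$, and let $\bar k\le CN$ be the first $k\ge0$ with $\alpha_k\ge N^2/\kappa$. For $k<\bar k$, put

$$x_k=\sqrt{\kappa\alpha_k+\epsilon_n\alpha_k^2},\qquad h_k=\Big\lceil\frac{2x_k^2}{\kappa\alpha_k}\Big\rceil\le\frac{3x_k^2}{\kappa\alpha_k}.$$

If $t\ge n$, $A_t\ge\alpha_k$ and $|s_t|\le x_k$, then $A_{t+1}-A_t\ge\kappa\alpha_k^2/(2x_k^2)$. Set $\tau_0=n$, and let $\tau_{k+1}$ be the time of the $h_k$-th visit to $[-x_k,x_k]$ after $\tau_k$. By induction, $A_{\tau_k+1}\ge\alpha_k$ whenever $\tau_k$ is finite.

We have $x_k\le\sqrt{\kappa\alpha_k}+\sqrt{\epsilon_n}\alpha_k$ and $h_k/x_k\le3(\kappa\alpha_k)^{-1/2}+3\sqrt{\epsilon_n}/\kappa$. Summing over $k$ gives

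$$\sum_{k<\bar k}(1+x_k+h_k/x_k)\le CZ.$$

We may assume $Z\le\sqrt\ell$. Put $D=(Z\ell)^{1/3}\ge Z$. Let $\tau$ be the minimum of $\tau_{\bar k}$, $\chi$ and the first time $t\ge n$ with $|s_t|\ge D$. Apply Eq. (5) with $x=x_k$ on each interval $(\tau_k\wedge\tau,\tau_{k+1}\wedge\tau]$ and sum. This gives $\mathbb E|s_\tau|\le CZ$.

The conditional variances are bounded below, so also $\mathbb E(\tau-n)\le C\,\mathbb Es_\tau^2\le CD^2$. The event in the lemma forces $|s_\tau|\ge D$ or $\tau=n+\ell$. Its probability is at most $CZ/D+CD^2/\ell$, as required. □

**An energy bound.** Let $v$ be $u$ with its weak coordinates set to zero. We write $v_j$ for its coordinates and set

$$\Delta=\|u-v\|,\quad \beta=\Delta+\sqrt\kappa,\quad e=\nabla F(v)+\lambda v,\quad \zeta_t=g_t-\nabla F(w_t),\quad R_t=\kappa\sum_{\tau\le t}\Theta_\tau.$$

Then $\Delta\le C\kappa^\delta n_*^{-1/2}$ and $\|e\|\le C\Delta$. Since $n_*\le2/\kappa$, every strong $j$ satisfies $\beta\le C\kappa^\delta|v_j|$.

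**Lemma 4.** *Let $V_t=(w_{t+1}-v)^\top A_t(w_{t+1}-v)$. For any diagonal matrix $0\preceq P_t\preceq\kappa\Theta_t$,*

$$V_t-V_{t-1}\le-\lambda\|w_t-v\|^2-2\langle e+\zeta_t,w_t-v\rangle+\kappa v^\top\Theta_tv-w_t^\top P_tw_t+\frac{\|g_t+\lambda w_t+P_tw_t\|^2}{\lambda t}.$$

*Proof.* This is a variant of the usual dual averaging calculation [2]. Put $B=A_{t-1}+\lambda I+P_t$ and $h=g_t+\lambda w_t+P_tw_t$. Then $\lambda tI\preceq B\preceq A_t$ and $s_t=Bw_t-h$, so

$$s_t^\top A_t^{-1}s_t\le w_t^\top Bw_t-2\langle h,w_t\rangle+\|h\|^2/(\lambda t).$$

Insert this into $V_t=s_t^\top A_t^{-1}s_t-2\langle s_t,v\rangle+v^\top A_tv$ and subtract $V_{t-1}$. Finally, use convexity in the form $\langle\nabla F(w_t),w_t-v\rangle\ge\langle e-\lambda v,w_t-v\rangle$. □

Let $\mathcal E$ be the event that, for all $t\ge1$,

$$-2\sum_{\tau\le t}\langle\zeta_\tau,w_\tau-v\rangle\le\frac\lambda4\sum_{\tau\le t}\|w_\tau-v\|^2+\frac{8G^2N}\lambda,\qquad \Big\|\sum_{\tau\le t}\zeta_\tau\Big\|\le C\sqrt{t(N+\log t)}.$$

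Then $\mathbb P(\mathcal E)\ge1-2\kappa$. For the first inequality, apply Ville's inequality to Hoeffding's exponential supermartingale with parameter $\lambda/(8G^2)$. For the second, use Azuma's inequality and a union bound. On $\mathcal E$, summing Lemma 4 with $P_t=0$ gives

$$t\|w_{t+1}-v\|^2+\sum_{\tau\le t}\|w_\tau-v\|^2\le C\big(N+\log t+t\Delta^2+v^\top R_tv\big).\tag{6}$$

**Strong features.** For strong $j$, put $T_j=\lceil N^2/v_j^2\rceil$. Then $T_j\le2N^2/v_j^2\le2N^2\kappa^{2\delta}n_*$. Let $\rho$ be the first $t$ for which some strong $j$ has $t\le T_j$ and $R_t^{(j)}>t/N$. Put $\rho=\infty$ if there is none.

On $\mathcal E$, for every $t<\rho$ and every strong $j$,

$$v_j^2R_t^{(j)}\le2N+4\kappa t,\tag{7}$$

$$t\|w_{t+1}-v\|^2+\sum_{\tau\le t}\|w_\tau-v\|^2\le C(N+\log t+t\beta^2).\tag{8}$$

We verify these by induction. For $t\le T_j$, Eq. (7) follows from the definition of $\rho$. Eq. (7) for all strong $j$ implies Eq. (8), by Eq. (6). For $t\ge T_j$, Eq. (8) gives

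$$\|w_{t+1}-v\|^2\le C(N^{-1}+\kappa^{2\delta})v_j^2\le v_j^2/4.$$

Thus $v_j^2\Theta_{t+1}^{(j)}\le4$, which gives Eq. (7) at $t+1$.

**Lemma 5.** $\mathbb P(\mathcal E\cap\{\rho<\infty\})\le CN^4\kappa^\delta$.

*Proof.* Fix a strong $j$, and write $X_t=s_t^{(j)}$ and $T=T_j$. Let $\chi$ be the first $t$ with

$$\sum_{\tau\le t}|\partial_jF(w_\tau)|>C_1N\sqrt t.$$

The event $\{t<\chi\}$ belongs to $\mathcal F_{t-1}$. We have $|\partial_jF(w_\tau)|\le C|v_j|+C\|w_\tau-v\|$. By Eq. (8), we can choose $C_1$ so that on $\mathcal E$ every $t\le T$ with $t<\rho$ also has $t<\chi$.

We claim that for all $x>0$ and $1\le t\le T$,

$$O_t(x):=\mathbb E\,\#\{1\le\tau\le t:\ \tau<\chi,\ |X_\tau|\le x\}\le CxN\sqrt t.\tag{9}$$

Define $O_t'(x)$ in the same way with $X_{\tau-1}$ in place of $X_\tau$. Since $X_0=0$, we have $O_t\le O_t'$.

For $x\ge G$, let $\varphi$ be the even $C^1$ function with $\varphi(0)=0$ and $\varphi''=(2x)^{-1}\mathbf 1_{[-2x,2x]}$. It is convex and $1$-Lipschitz, and

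$$\mathbb E[\varphi(X_\tau)-\varphi(X_{\tau-1})\mid\mathcal F_{\tau-1}]\ge-|\partial_jF(w_\tau)|+\frac cx\mathbf 1\{|X_{\tau-1}|\le x\}.$$

Sum up to $t\wedge(\chi-1)$ and use $\mathbb E|X_{t\wedge(\chi-1)}|\le(G+C_1N)\sqrt t$. This gives $O_t'(x)\le CxN\sqrt t$.

For $x<G$, a non-zero step lands in $[-x,x]$ with conditional probability at most $Cx\mathbf 1\{|X_{\tau-1}|\le2G\}$. A zero step has conditional probability at most $1-c$, and the first step is almost surely non-zero. Hence $O_t(x)\le CxO_t'(2G)+(1-c)O_t(x)$. This proves Eq. (9).

For $\tau<\rho$ with $\tau\le T$, we have $A_\tau^{(j)}\le2\lambda\tau$. Therefore

$$\frac{\kappa\Theta_{\tau+1}^{(j)}}\tau\le D_\tau:=\frac{4\lambda^2\kappa\tau}{X_\tau^2+4\lambda^2\tau^2\epsilon_T}.$$

If $j$ triggers $\rho$, then $1/N<R_\rho^{(j)}/\rho\le\kappa+\sum_{\tau<\rho}D_\tau$. On $\mathcal E$, this implies

$$S:=\sum_{\tau\le T,\ \tau<\chi}\min(1,D_\tau)\ge\frac1{2N}.$$

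On a block $t/2<\tau\le t$, the summand is at most $h(X_\tau)$, where $h(x)=\min\{1,C\kappa t/(x^2+t^2\epsilon_T)\}$. This function decreases in $|x|$, and its integral is at most $C\min\{\sqrt{\kappa t},\kappa/\sqrt{\epsilon_T}\}$. Apply Eq. (9) to its level sets and sum over dyadic blocks:

$$\mathbb ES\le CN\min\big\{\sqrt\kappa\,T,\ \kappa\sqrt{T/\epsilon_T}\big\}.$$

If $n_*=\lceil\kappa^{-1/2}\rceil$, the first entry of the minimum is at most $CN^2\kappa^{2\delta}$. Otherwise, minimality in Eq. (2) gives $\epsilon_T\ge\epsilon_{n_*-1}>\kappa^2(n_*-1)$. The second entry is then at most $CN\kappa^\delta$. Markov's inequality and a union bound over $j$ finish the proof. □

Thus $\mathcal G=\mathcal E\cap\{\rho=\infty\}$ has probability tending to one. On $\mathcal G$, Eq. (8) gives $\limsup\|w_t-v\|\le C\beta$. Since $v_j^2\ge\kappa^{1-2\delta}/2$ and $\epsilon_\infty\le\kappa$, all assertions about strong features follow.

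**Weak features.** Put $Y_t=s_t-\lambda tv$. For a weak feature $i$ we have $Y_t^{(i)}=s_t^{(i)}$. The Lipschitz property of $\nabla F$ gives

$$\|Y_t\|\le\Big\|\sum_{\tau\le t}\zeta_\tau\Big\|+Ct\Delta+C\sum_{\tau\le t}\|w_\tau-v\|.\tag{10}$$

*Case 1: $n_*\ge\kappa^{-1+\delta}$.* Here $\Delta\le C\kappa^{(1+\delta)/2}$, and $\kappa/|v_j|\le C\kappa^{1/2+\delta}$ for strong $j$. Work on $\mathcal G$, after all the times $T_j$. Apply Lemma 4 with $P_t$ equal to $\kappa\Theta_t$ on strong coordinates and zero elsewhere. Since $|w_t^{(j)}|\ge|v_j|/2$, the vector $P_tw_t$ is bounded, and

$$\kappa\Theta_t^{(j)}\big(v_j^2-(w_t^{(j)})^2\big)\le\frac{8\kappa}{|v_j|}\,|w_t^{(j)}-v_j|.$$

Summing as for Eq. (6) yields $\limsup t^{-1}\sum_{\tau\le t}\|w_\tau-v\|^2\le C\kappa^{1+\delta}$. By Eq. (10), $\limsup|s_t^{(i)}|/t\le C\kappa^{(1+\delta)/2}$. Lemma 1(a) applies.

*Case 2: $n_*<\kappa^{-1+\delta}$.* Now Eq. (2) implies $\epsilon_{n_*}\le\kappa^2n_*$. Every integer $n$ in the window $\mathcal I=[\kappa^{-\delta/2}n_*,\kappa^{-\delta}n_*]$ satisfies

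$$n\le1/\kappa,\qquad n\beta^2\le C,\qquad\epsilon_n\le\kappa^{2+\delta/2}n,\qquad\kappa n^2\ge\kappa^{-\delta}.\tag{11}$$

On $\mathcal G$, Eqs. (8) and (10) give $|s_t^{(i)}|\le Ht$ for all $t\ge n$, with $H=C\sqrt{N/n}$. By Lemma 1(b), it suffices to show that $A_n^{(i)}\ge N^2/\kappa$ for some $n\in\mathcal I$. We do this by repeated trials.

**Lemma 6.** *For every $K\ge1$ there are an integer $J\ge2$ and $c_K>0$ such that the following holds for small $\kappa$. If $n\in\mathcal I$ and $\|Y_n\|\le K\sqrt n$, then*

$$\mathbb P\big(A_{Jn+1}^{(i)}\ge N^2/\kappa\ \text{ or }\ \|R_{Jn}v\|>\sqrt n\ \big|\ \mathcal F_n\big)\ge c_K.$$

*Proof.* Let $\chi$ be the first $t\ge n$ at which $\|Y_t\|>K'\sqrt n$, or $\|R_tv\|>\sqrt n$, or $t=Jn$. The constants $J$ and $K'\ge K$ are chosen below. Put

$$b_t=(\nabla F(w_t)+\lambda v)\mathbf 1\{n<t\le\chi\}.$$

The identity $w_{t+1}-v=A_t^{-1}(Y_t-R_tv)$ gives $\|b_t\|\le CK'/\sqrt n$. Under the law $\mathbb Q$ of Lemma 2, $Y_{t\wedge\chi}$ is a martingale.

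By Eq. (11), the quantity $Z$ in Lemma 3 is at most $2K\sqrt n$ for small $\kappa$. Choose $J$ so that the bound of that lemma, with $\ell=(J-1)n$, is at most $1/4$. Then choose $K'$ so that

$$\mathbb Q(\|Y_\chi\|>K'\sqrt n\mid\mathcal F_n)\le(K^2+G^2J)/K'^2\le1/4.$$

Outside these two exceptional events, the desired event occurs, because $\|R_tv\|$ is non-decreasing. Its $\mathbb Q$-probability is therefore at least $1/2$. Lemma 2 transfers this bound to $\mathbb P$, since $\sum\|b_t\|^2\le CJK'^2$. □

On $\mathcal G$, Eq. (7) gives $\|R_tv\|\le CN\kappa^\delta\sqrt{n_*}<\sqrt{n_*}$ throughout $\mathcal I$. The second alternative in Lemma 6 is thus impossible for a trial contained in the window.

Let $\mathcal D$ be the set of powers of two in $\mathcal I$, so that $cN\le|\mathcal D|\le CN$. On $\mathcal G$, the Cauchy–Schwarz inequality and Eq. (8) give

$$\sum_{t\in\mathcal D}\frac1t\Big(\sum_{\tau\le t}\|w_\tau-v\|\Big)^2\le\sum_{t\in\mathcal D}\frac2{\sqrt t}\sum_{\tau\le t}\sqrt\tau\,\|w_\tau-v\|^2\le C\sum_{\tau\le\max\mathcal D}\|w_\tau-v\|^2\le CN.$$

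With Eq. (10), this yields $\mathbb E[\mathbf 1_{\mathcal G}\sum_{t\in\mathcal D}\|Y_t\|^2/t]\le CN$. Hence, except with probability $C/K^2+o(1)$, at least half of the points of $\mathcal D$ satisfy $\|Y_t\|\le K\sqrt t$.

Start a trial at the first such point $n$, start the next at the first such point after $Jn$, and continue. The starting times are stopping times, and each outcome is known before the next trial starts. When half of the points qualify, at least $c_K'N$ trials fit inside $\mathcal I$, for some $c_K'>0$. By Lemma 6, the probability that this many trials occur and all fail is at most $(1-c_K)^{c_K'N}=o(1)$.

The probability that feature $i$ is not discarded is therefore at most $C/K^2+o(1)$. Let $\kappa\to0$ and then $K\to\infty$, and take a union bound over the weak features. □

## Appendix B

Here we may take $d=1$, and constants may also depend on $\theta$ and the law of $z^\circ$. Kolmogorov's inequality on dyadic blocks gives

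$$\mathbb P\big(|s_t-\mu t|>ht\text{ for some }t\ge t_0\big)\le\frac C{h^2t_0}.\tag{12}$$

### Proof of Theorem 2

Put $n=\kappa^{-1/2}$, $\bar A_t=A_t/n$, $U_t=\sqrt n\,s_t$ and $\eta_t=n^3\epsilon_t\le\kappa^\delta$. Eq. (1) becomes

$$\bar A_{t+1}=\bar A_t+\frac\lambda n+\frac{\bar A_t^2}{U_t^2+\eta_t\bar A_t^2}.\tag{13}$$

Let $W$ be a standard Brownian motion. Let $L_x$ be the occupation density at zero, up to time $x$, of $\sigma W_x+\theta x$. The transition density of this process from zero to zero is

$$f(x)=(2\pi\sigma^2x)^{-1/2}e^{-\theta^2x/(2\sigma^2)}.$$

Given $L$, let $\mathcal P$ be a Poisson process on $(0,\infty)\times\mathbb R$ with intensity $dL_x\,dy$.

**Lemma 7.** *On each rectangle $[0,T]\times[-K,K]$, the points $(t/n,U_t)$, $t\ge1$, converge in law to $\mathcal P$.*

*Proof.* Let $p_t$ be the density of $s_t-\mu t$. For independent, identically distributed centered summands with a bounded density and finite variance, the local limit theorem states that $\sqrt t\,p_t(\sqrt t\,y)$ converges uniformly to the $\mathcal N(0,\sigma^2)$ density [19, Ch. VII]. In particular, $p_t\le C/\sqrt t$.

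For $t_1<\dots<t_k$, the joint density of $U_{t_1},\dots,U_{t_k}$ is

$$\prod_{l=1}^kn^{-1/2}p_{t_l-t_{l-1}}\Big(\frac{y_l-y_{l-1}}{\sqrt n}-\mu(t_l-t_{l-1})\Big),\qquad t_0=y_0=0.$$

When $t_l/n\to x_l$ with $0=x_0<x_1<\dots<x_k$, the $l$-th factor multiplied by $n$ tends to $f(x_l-x_{l-1})$. This rescaled factor is always at most $C((t_l-t_{l-1})/n)^{-1/2}$. By dominated convergence, the factorial moment measures on ordered times converge to $\prod_lf(x_l-x_{l-1})\,dx_l\,dy_l$.

Kac's formula [20] states that $\mathbb E[dL_{x_1}\cdots dL_{x_k}]=\prod_lf(x_l-x_{l-1})\,dx_l$ on ordered times. The limits are thus the factorial moment measures of $\mathcal P$. Their total masses are at most $k!\,(CK\sqrt T)^k/\Gamma(1+k/2)$, so they determine its law. The method of moments applies. □

Let $\bar A^K(x)$ start at zero and grow with slope $\lambda$. At each point $(x,y)$ of $\mathcal P$ with $|y|\le K$, let it jump by $\bar A^K(x-)^2/y^2$. These processes increase with $K$. Denote their limit, which may be infinite, by $\bar A(x)$.

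**Lemma 8.** *For each $T>0$, $1/\bar A_{\lfloor Tn\rfloor}$ converges in law to $1/\bar A(T)$.*

*Proof.* The map $\psi(\alpha)=\alpha+\lambda/n+\alpha^2/(U^2+\eta\alpha^2)$ satisfies

$$0\le\psi'(\alpha)\le1+\frac{2\alpha}{U^2+\eta\alpha^2}\le\frac{\psi(\alpha)^2}{\alpha^2}.$$

It is therefore $1$-Lipschitz in the coordinate $1/\alpha$. Omitting its last term changes $1/\psi(\alpha)$ by at most $U^{-2}$. Let $\bar A_t^K$ follow Eq. (13) with that term omitted whenever $|U_t|>K$. Then

$$\Big|\frac1{\bar A_{\lfloor Tn\rfloor}}-\frac1{\bar A^K_{\lfloor Tn\rfloor}}\Big|\le S_K:=\sum_{t\le Tn}\frac{\mathbf 1\{|U_t|>K\}}{U_t^2},\qquad\mathbb ES_K\le\frac{C\sqrt T}K.\tag{14}$$

The last bound holds because $U_t$ has density at most $C/\sqrt{nt}$.

In the rectangle, $\mathcal P$ has finitely many points, with distinct times and non-zero marks. Lemma 7 and $\sup_t\eta_t\to0$ therefore give $\bar A^K_{\lfloor Tn\rfloor}\Rightarrow\bar A^K(T)$. Let $K\to\infty$ in Eq. (14). □

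**Lemma 9.** *As $T\to\infty$, $\mathbb P(\bar A(T)<\infty)$ decreases to $\Pi(\nu)$.*

*Proof.* The branching property comes from the identity

$$\int_{\mathbb R}\big(1-e^{-q\alpha^2/y^2}\big)\,dy=2\alpha\sqrt{\pi q},\tag{15}$$

whose right side is linear in $\alpha$. Condition on $L$, fix $q>0$, and put

$$q_x=\big(\sqrt q+\sqrt\pi(L_T-L_x)\big)^2,\qquad M_x=\exp\Big\{-q_x\bar A^K(x)+\lambda\int_0^xq_{x'}\,dx'\Big\}.$$

Between jumps, $dM_x=2\sqrt{\pi q_x}\,\bar A^K(x)M_x\,dL_x$. Compensating the jumps and using Eq. (15) gives

$$\mathbb E[M_T\mid L]-1=\mathbb E\Big[\int_0^TM_x\int_{|y|>K}\big(1-e^{-q_x\bar A^K(x)^2/y^2}\big)\,dy\,dL_x\ \Big|\ L\Big].$$

The inner integral is at most $2q_x\bar A^K(x)^2/K$. Given $L$, the quantity $M_xq_x\bar A^K(x)^2$ is bounded uniformly in $x$ and $K$, since $q_x\ge q$. The right side thus tends to zero as $K\to\infty$. Consequently,

$$\mathbb E[e^{-q\bar A(T)}\mid L]=\exp\Big\{-\lambda\int_0^Tq_x\,dx\Big\}.$$

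Letting $q\to0$ and then $T\to\infty$, we obtain

$$\lim_{T\to\infty}\mathbb P(\bar A(T)<\infty)=\mathbb E\exp\Big\{-\pi\lambda\int_0^\infty(L_\infty-L_x)^2dx\Big\}.\tag{16}$$

The inverse $L^{-1}$ is a killed subordinator whose Laplace exponent is the reciprocal of the resolvent density at zero [21, Ch. V]. Here this exponent is

$$\Big(\int_0^\infty e^{-qx}f(x)\,dx\Big)^{-1}=\sqrt{\theta^2+2\sigma^2q}.$$

Thus $L_\infty$ is exponential with rate $|\theta|$. Given $L_\infty=\ell$, the inverse on $[0,\ell)$ is a subordinator with exponent $\sqrt{\theta^2+2\sigma^2q}-|\theta|$. The integral in Eq. (16) equals $\int_{[0,\ell)}(\ell-y)^2\,dL^{-1}_y$. By the exponential formula for subordinators, Eq. (16) equals

$$\int_0^\infty|\theta|\exp\Big\{-\int_0^\ell\sqrt{\theta^2+2\pi\lambda\sigma^2y^2}\,dy\Big\}\,d\ell.$$

Rescaling both variables by $|\theta|/(\sigma\sqrt{2\pi\lambda})$ gives Eq. (3). □

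It remains to pass from the time scale $n$ to the infinite run.

**No explosion implies keeping.** Fix $T$ and $B$, and put $t_0=\lfloor Tn\rfloor$. By Eq. (12), with probability at least $1-C/T$ we have $|s_t|\ge|\mu|t/2$ for all $t\ge t_0$. Suppose also that $\bar A_{t_0}<B$, and put $D=\max(2\lambda,2B/T)$. For small $\kappa$, induction gives $A_t\le Dt$ for all $t\ge t_0$, because the next increment is at most

$$\lambda+4\kappa D^2/\mu^2=\lambda+4D^2\sqrt\kappa/\theta^2\le D.$$

Hence $w_{t+1}^2\ge\mu^2/(4D^2)>\epsilon_\infty$, and the feature is kept. Apply Lemma 8, let $B\to\infty$, and then let $T\to\infty$. This gives $\liminf_{\kappa\to0}\mathbb P(\text{kept})\ge\Pi(\nu)$.

**Explosion implies discarding.** Fix $T$ and $B$ again. Let $\tau$ be the first $t\in[1,Tn]$ with $|s_t|\le1$ and $\bar A_{t+1}\ge B$, and put $\tau=\infty$ if there is none.

If $\tau=\infty$, then $\bar A$ is below $B$ just after the last visit of $s$ to $[-1,1]$ before time $\lfloor Tn\rfloor$, counting time zero as a visit. From then until that time, $|U_t|>\sqrt n$. The comparison in Lemma 8 gives

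$$1/\bar A_{\lfloor Tn\rfloor}\ge1/(B+\lambda T)-S_{\sqrt n}.$$

By Eq. (14) and Lemma 8, $\limsup\mathbb P(\tau=\infty)\le\mathbb P(\bar A(T)<\infty)$.

If $\tau<\infty$, apply Lemmas 2 and 3 from time $\tau$, for $\ell=\lceil n\rceil$ steps, with $b_t=-\mu$ and $\chi=\tau+\ell$. Here $\sum b_t^2\le C$ and $Z\le(B^{-1/2}+o(1))\sqrt n$. Thus, except with conditional probability $CB^{-1/6}+o(1)$,

$$A_{t_1}\ge N^2/\kappa,\qquad t_1=\lceil(T+2)n\rceil.$$

Take $H=\sqrt{N/n}$. By Eq. (12), $|s_t|\le Ht$ for all $t\ge t_1$ with probability $1-o(1)$. For small $\kappa$ we also have $3H^2t_1\le N^2$ and $H^2\epsilon_{t_1}\le N\kappa^{2+\delta}\le\kappa^2/5$. Lemma 1(b) shows that the feature is discarded.

Letting $B\to\infty$ and then $T\to\infty$ gives $\liminf_{\kappa\to0}\mathbb P(\text{discarded})\ge1-\Pi(\nu)$. Keeping and discarding are disjoint events, so both limits follow. □

### Proof of Theorem 3

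Suppose $\theta^2<4\lambda$, and choose $H$ with $|\mu|<H<2\sqrt{\kappa\lambda}$. Almost surely, $|s_t|\le Ht$ for all large $t$. If $y=\liminf A_t/t$ were finite, averaging the increments in Eq. (1) would give

$$y\ge\lambda+\kappa y^2/H^2\ge2y\sqrt{\kappa\lambda}/H>y.$$

Hence $A_t/t\to\infty$ and $w_t\to0$.

Suppose $\theta^2>4\lambda$, and put $t_0=\lceil N/\kappa\rceil$. Since $\Theta_t\le t^a$ and $a<1$, we have $A_{t_0}\le(\lambda+\kappa t_0^a)t_0\le2\lambda t_0$ for small $\kappa$. By Eq. (12), with probability at least $1-C/N$ we have $s_t^2\ge4\kappa\lambda t^2$ for all $t\ge t_0$. Eq. (4) then gives $|w_{t+1}|\ge\sqrt{\kappa/\lambda}$ for all $t\ge t_0$, so the feature is kept. □
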